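# Sharp Dimension Limits for Combining Approximate One-Sided $p$-Values from Sums of Bounded Independent Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed combination tests are usually analyzed for exactly Gaussian statistics, but they are applied to $p$-values that come from a central limit approximation. We study $d$ one-sided normal $p$-values computed from a normalized sum of $n$ independent vectors with bounded coordinates. The dependence among the coordinates is arbitrary. For the harmonic mean and half-Cauchy tests, we bound the relative error in size when the critical value comes from the Gaussian vector with the same covariance (levels $\alpha\le1/2$) or from the multiplier bootstrap ($\alpha\le1/4$). At a fixed level, Gaussian calibration is uniformly accurate if and only if $\log d=o(n^{1/5})$. When $\alpha\le\{\log(dn/\alpha)\}^{-a}$ for some $a>1$ and $\log(1/\alpha)=o(n^{1/3})$, the condition becomes $\log d=o(n^{1/3})$. For the Cauchy statistic, Gaussian approximation in Lévy distance holds when $\log d=o(n^{1/5})$, and this range is also sharp. Between the two thresholds, the Cauchy test can reject a true null with probability tending to one, although its $p$-values are independent and each has vanishing relative error. The proofs rest on a new anti-concentration inequality that holds for every correlation matrix.

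**Keywords:** Anti-concentration; Combination test; Gaussian approximation; Multiplier bootstrap.

## 1 Introduction

Combining $p$-values into one test of a global null goes back to Fisher (1925). Classical rules are calibrated under independence, which rarely holds when all tests use the same sample. Heavy-tailed rules are much less sensitive to dependence. They include the harmonic mean $p$-value (HMP) of Wilson (2019), the Cauchy combination test (CCT) of Liu and Xie (2020), and the half-Cauchy combination test (HCCT) of Liu, Meng and Pillai (2025).

Most of their theory concerns exact $p$-values. Liu and Xie (2020), Fang et al. (2023), Long et al. (2023) and Gui et al. (2025) approximate the null tail as the level tends to zero, under pairwise normality or conditions on joint tails. Vovk and Wang (2020) give conservative thresholds under arbitrary dependence. Ota (2026) treats fixed levels in the equicorrelated Gaussian model. He shows that a weak common factor shifts the center of the Cauchy statistic, so the reference law must depend on the correlation.

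Yang and Xue (2026) pointed out that the $p$-values used in practice are only approximate, and proved a tail approximation that allows for this. For sums of independent vectors, they verify their marginal condition in Cramér's moderate deviation range. Their joint-tail condition on the actual finite-sample statistics remains an assumption. In addition, the level must tend to zero, and their explicit rates allow $d$ to grow only as a power of the inverse level. This leaves a basic question open: at a given level, how many approximate $p$-values can be combined when nothing is assumed about their dependence?

For the minimum $p$-value the answer is known. The range $\log d=o(n^{1/3})$ appears in Fan et al. (2007). Building on Chernozhukov et al. (2013), Chernozhukov et al. (2026) proved Gaussian approximation over rectangles in this range, for bounded data and arbitrary covariance. Chernozhukov and Chetverikov (2026) obtained the corresponding relative error bounds. The acceptance region of a combination test is not a rectangle, and we show that the answer for it is different.

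Let $S$ be a normalized sum of $n$ independent centered vectors in $\mathbb R^d$, and let $Z$ be Gaussian with the same covariance. We compare
$$
\sum_{i=1}^d w_i\,h\{1-\Phi(S_i)\}\qquad\text{with}\qquad\sum_{i=1}^d w_i\,h\{1-\Phi(Z_i)\}.
$$
For the HMP and HCCT with bounded data, the comparison at level $\alpha$ is governed, up to a power of $\log\ell$, by
$$
\Delta_0=\frac{(1+\alpha\ell)\,\ell^{3/2}}{\sqrt n},\qquad \ell=\log(dn/\alpha).\tag{1}
$$
The first term in (1) is the relative error of the smallest $p$-value. The second arises because errors accumulate over the roughly $\log d$ scales of $p$-values that contribute equally to the statistic.

Our first contribution (Theorem 1) is a finite-sample bound on the relative size error of the HMP and HCCT at levels $\alpha\le1/2$. It needs only bounded or sub-exponential coordinates, and it allows any weights and any dependence. The main ingredient is an anti-concentration inequality for these statistics under an arbitrary Gaussian correlation matrix (Theorem 2).

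Our second contribution (Theorem 3) makes the calibration feasible. For bounded data and $\alpha\le1/4$, the multiplier bootstrap attains the same bound, with the critical value computed from the same sample. Theorem 4 gives fixed-level counterparts for the CCT in Lévy distance.

Our third contribution (Theorem 5 and Corollary 2) is a converse. Provided that $\log(1/\alpha)=o(n^{1/3})$, the condition $\Delta_0\to0$ is necessary for uniformly accurate Gaussian calibration. For bounded data this identifies the exact threshold, $n^{1/5}$ at fixed levels and $n^{1/3}$ at small levels.

Section 2 sets up the notation. Section 3 states the approximation theorems, Section 4 gives the sharp rates, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

Let $n\ge4$, and let $\xi_1,\dots,\xi_n$ be independent centered random vectors in $\mathbb R^d$. Put
$$
S=n^{-1/2}\sum_{k=1}^n\xi_k,\qquad \Sigma=\operatorname{Cov}(S),\qquad Z\sim\mathcal N(0,\Sigma),
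$$
and assume that $\Sigma_{ii}=1$ for all $i$. The matrix $\Sigma$ may be singular. The component $p$-values are $P_i=\bar\Phi(S_i)$, where $\bar\Phi=1-\Phi$. The weights $w_i\ge0$ are deterministic and sum to one.

The HMP, HCCT and CCT use the transformations
$$
h_H(p)=1/p,\qquad h_{HC}(p)=\cot(\pi p/2),\qquad h_C(p)=\cot(\pi p).
$$
For the first two we subtract the constant $h(1)$, which does not change the test, and write
$$
T(x)=\sum_{i=1}^dw_i\,g(x_i),\qquad g=\Phi/\bar\Phi\ \ \text{(HMP)},\qquad g=\tan(\pi\Phi/2)\ \ \text{(HCCT)}.
$$
With $T$ denoting the half-Cauchy statistic, the Cauchy statistic is
$$
T_C(x)=\sum_{i=1}^d w_ih_C\{\bar\Phi(x_i)\}=\tfrac12\{T(x)-T(-x)\}.\tag{2}
$$

**Lemma 1.** *For both choices of $g$ there are absolute constants $A\ge1$, $c_0\in(0,1]$ and $C$ such that the following hold on $\mathbb R$.*

*(a) $\Phi\le g\le1/\bar\Phi$, $g'>0$, $g''>0$, and $\log(A+g)$ is convex.*

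*(b) $g'\le C(1+|x|)(A+g)$, $g''\le C(1+|x|)g'$, and $|g'''|\le C(1+|x|)g''$.*

*(c) $c_0\,g\le g''-xg'\le C(A+g)$.*

Part (c) is where the tail index one enters. As $x\to\infty$, both $g''$ and $xg'$ have order $x^2g$, but their difference has order $g$.

The function $T$ is analytic and nonconstant on the range of $\Sigma$, so $T(Z)$ has a continuous law. Define $t_\alpha$ by $\Pr\{T(Z)>t_\alpha\}=\alpha$. For $0<\alpha\le1/2$ and $\ell=\log(dn/\alpha)$, set
$$
\gamma=\frac{\log(e/\alpha)}{\log\{e+1/(\alpha\ell)\}},\qquad\Lambda=\gamma(1+\alpha\ell).
$$
We always have $1\le\gamma\le C\log(e\ell)$ and $\Lambda\le C\ell$. Moreover, $\gamma$ is bounded if $\alpha$ is fixed, or if $\alpha\le\ell^{-a}$ for a fixed $a>1$.

## 3 Main Results

Section 3.1 treats Gaussian calibration, Section 3.2 the bootstrap, and Section 3.3 the Cauchy statistic.

### 3.1 A General Theory without Dependence Conditions

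We assume one of two marginal conditions.

- **(M1)** $E\exp(|\xi_{ki}|/B)\le2$ for all $k,i$. In this case set $\kappa=\log(e\ell)$.
- **(M2)** $|\xi_{ki}|\le B$ almost surely for all $k,i$. In this case set $\kappa=1$.

Define
$$
\Delta=\frac{\gamma^3(1+\kappa\alpha\ell)\,\ell^{3/2}}{\sqrt n}.
$$
From now on, $c$ and $C$ denote positive constants that depend at most on $B$.

**Theorem 1 (Gaussian calibration).** *Assume (M1) or (M2), and let $T$ be the HMP or HCCT statistic. If $0<\alpha\le1/2$ and $\Delta\le c$, then*
$$
\left|\frac{\Pr\{T(S)>t_\alpha\}}{\alpha}-1\right|\le C\Delta^{1/4}.
$$

The reference law here is that of $T(Z)$, which depends on $\Sigma$. Theorem 1 therefore transfers calibration results for exact Gaussian statistics to approximate $p$-values. Taking $\alpha=\Pr\{T(Z)>t_n\}$ gives the following instance.

**Corollary 1 (Transfer of tail approximations).** *Assume (M1) with $B$ fixed, and let $h$ be $h_H$ or $h_{HC}$. Suppose that $t_n\to\infty$, $\log t_n=o(n^{1/3})$, and $d=O(t_n^\eta)$ for some fixed $\eta$. If $\Pr\{T(Z)>t_n\}\sim\sum_ih^{-1}(t_n/w_i)$, then the same holds with $S$ in place of $Z$.*

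Condition (M1) covers the weighted sums of Yang and Xue (2026) when their coefficients are $O(n^{-1/2})$. For these sums and these two transformations, joint tails need to be checked only for the Gaussian vector.

For maxima, Gaussian approximation relies on the anti-concentration inequality of Nazarov (2003). The next theorem plays that role here. Let $U=\log(A+T)$ and $u_\alpha=\log(A+t_\alpha)$.

**Theorem 2 (Anti-concentration).** *Let $T$ be the HMP or HCCT statistic. There is an absolute constant $C$ such that, for every correlation matrix $\Sigma$, all weights, all $0<\alpha\le1/2$ and all $\delta\in\mathbb R$,*
$$
\left|\frac{\Pr\{U(Z)>u_\alpha+\delta\}}{\alpha}-1\right|\le e^{C\Lambda|\delta|}-1.
$$

The sample size enters only through $\ell$, so one may take $n=4$. At a fixed level, $\Lambda$ then has order $\log d$. This order is attained by independent coordinates with equal weights, for which the HMP statistic is $\log d+O_P(1)$.

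### 3.2 Bootstrap Calibration

Let $e_1,\dots,e_n$ be independent standard normal variables, independent of the data, and put $S^*=n^{-1/2}\sum_ke_k\xi_k$. Given the data, $S^*$ is Gaussian with covariance $\widehat\Sigma=n^{-1}\sum_k\xi_k\xi_k^\top$. Write $\Pr^*$ and $E^*$ for conditional probability and expectation, and define
$$
t^*_\alpha=\inf\big[t:\ {\Pr}^*\{T(S^*)>t\}\le\alpha\big].
$$

**Theorem 3 (Bootstrap calibration).** *Assume (M2), and let $T$ be the HMP or HCCT statistic. If $0<\alpha\le1/4$ and $\Delta\le c$, then*
$$
\left|\frac{\Pr\{T(S)>t^*_\alpha\}}{\alpha}-1\right|\le C\Delta^{1/4}.
$$

No structure is imposed on $\Sigma$, and $\widehat\Sigma$ may have rank far below $d$.

### 3.3 The Cauchy Combination

Theorem 2 has no analogue for $T_C$, because $T_C(Z)\equiv0$ when the coordinates form equally weighted pairs $(Z_i,-Z_i)$. We therefore use the Lévy distance.

**Theorem 4 (Cauchy statistic).** *(a) Assume (M1) or (M2). Let $\ell=\log(2dn)$, and suppose that $\kappa\ell^{5/2}/\sqrt n\le c$. With $\delta_n=C(\kappa\ell^{5/2}/\sqrt n)^{1/12}$, we have for all $t\in\mathbb R$*
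$$
\Pr\{T_C(Z)>t+\delta_n\}-\delta_n\le\Pr\{T_C(S)>t\}\le\Pr\{T_C(Z)>t-\delta_n\}+\delta_n.\tag{3}
$$

*(b) Assume (M2) with $B$ fixed and $\log d=o(n^{1/5})$. Let $t^*_{C,\alpha}$ be the bootstrap critical value of $T_C$. For fixed $\alpha\in(0,1)$ and $\delta>0$,*
$$
\limsup_n\Pr\{T_C(S)>t^*_{C,\alpha}+\delta\}\le\alpha\le\liminf_n\Pr\{T_C(S)>t^*_{C,\alpha}-\delta\}.
$$

## 4 Sharp Rates

Independent skewed coordinates are a standard source of lower bounds for maxima (Fang and Koike, 2021). For combination statistics they cause failure at a much smaller dimension. Skewness shifts the center of the statistic, much as a common factor does in Ota (2026).

**Theorem 5 (Accumulation of skewness).** *Let all $\xi_{ki}$ be independent copies of a fixed bounded variable with mean $0$, variance $1$ and third moment $\beta>0$. Let $w_i=1/d$ and $d\to\infty$.*

*(a) Suppose that $\log d=o(n^{1/3})$. Then $S$ and $Z$ can be coupled so that*
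$$
T(S)=T(Z)+\{c_h+o(1)\}\,\frac{\beta(2\log d)^{5/2}}{30\sqrt n}+o_P(1),
$$
*where $c_h=1$ for the HMP and $c_h=2/\pi$ for the HCCT. The same expansion holds for $T_C$ with $c_h=2/\pi$.*

*(b) Suppose that $\alpha\to0$, $\ell=O(n^{1/3})$ and $\liminf\Delta_0>0$. Then $\liminf\Pr\{T(S)>t_\alpha\}/\alpha>1$ for the HMP and HCCT.*

**Example 1 (Accurate independent components, invalid combination).** Take standardized Bernoulli$(1/4)$ variables and $\log d\asymp n^{1/4}$. The $p$-values are independent. By Cramér's theorem, $\Pr(P_i\le p)/p\to1$ uniformly over $d^{-M}\le p\le1$ for every fixed $M$. The minimum $p$-value test is thus asymptotically exact. However, $T_C(Z)$ is standard Cauchy, while $T_C(S)\to\infty$ in probability. The size of the CCT at any fixed level tends to one.

Fix $B\ge2$, and let $d$ and $\alpha\le1/2$ depend on $n$. Call Gaussian calibration *uniformly accurate* if $\Pr\{T(S)>t_\alpha\}/\alpha\to1$ uniformly over all weights and all arrays satisfying (M2).

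**Corollary 2 (Dimension thresholds).** *Let $T$ be the HMP or HCCT statistic, and suppose that $\log(1/\alpha)=o(n^{1/3})$. For uniform accuracy, $\gamma^3\Delta_0\to0$ is sufficient and $\Delta_0\to0$ is necessary. In particular, with $a$ fixed:*

| Level | Gaussian calibration is uniformly accurate |
|---|---|
| $\alpha$ fixed | if and only if $\log d=o(n^{1/5})$ |
| $\alpha\asymp\ell^{-a}$, $0<a\le1$ | if $\ell^{5-2a}(\log\ell)^6=o(n)$, and only if $\ell^{5-2a}=o(n)$ |
| $\alpha\le\ell^{-a}$, $a>1$ | if and only if $\log d=o(n^{1/3})$ |

## 5 Conclusion

For one-sided $p$-values from sums of bounded independent vectors, the HMP and HCCT can be calibrated without any condition on the dependence among the tests. The number of tests that Gaussian calibration tolerates depends on the level. Cramér's range is the right one at small levels, but at conventional levels the sharp range is $\log d=o(n^{1/5})$. Independent coordinates are already the worst case for both thresholds.

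Some questions remain. The exponents $1/4$ and $1/12$ are not claimed to be optimal, and a power of $\log\ell$ separates our two conditions at intermediate levels. For the CCT we control absolute error only. Two-sided alternatives can be tested by including both $S_i$ and $-S_i$ as coordinates, but our results do not cover the $p$-values $2\bar\Phi(|S_i|)$ or chi-square components.

## Appendix

We write $\phi=\Phi'$ and $\lambda=\phi/\bar\Phi$. The Ornstein–Uhlenbeck generator is
$$
\mathcal Lf(x)=\sum_{i,j}\Sigma_{ij}\partial_{ij}f(x)-x\cdot\nabla f(x).
$$
Since $T$ is additive and $\Sigma_{ii}=1$, Lemma 1(c) gives, for every $\Sigma$,
$$
c_0T\le\mathcal LT\le C(A+T).\tag{4}
$$
The lower bound in (4) drives Appendix B, and the upper bound drives Appendix C.

### A Proof of Lemma 1

The bounds $\Phi\le g\le1/\bar\Phi$ and $g'>0$ are immediate. Let $v=\pi\bar\Phi/2$. Put $q=1$ for the HMP and $q=v\cot v$ for the HCCT. With $r=2\lambda q-x$, differentiation gives
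$$
g''=rg',\qquad g'''=(r^2+r')g',\qquad g''-xg'=2(\lambda q-x)g'.
$$

We first show that $\lambda q>x$, which also gives $r>0$. This is clear for $x\le0$. For $x>0$, convexity of $\bar\Phi$ on $(0,\infty)$ yields
$$
\lambda-x=\frac1{\bar\Phi(x)}\int_x^\infty\bar\Phi\ \ge\ \frac{\bar\Phi}{2\phi}\ \ge\ \pi\phi\bar\Phi.
$$
Also $q\ge\cos v\ge1-v^2/2$, so $\lambda(1-q)\le(\pi^2/8)\phi\bar\Phi$. The claim follows.

As $x\to\infty$, we have $\lambda-x\sim1/x$ and $\lambda'\to1$, while $q-1$, $q'$ and $g'/g-\lambda$ are $O(e^{-x})$. Hence $r\sim x$, $r'$ is bounded, $g''-xg'\sim2g$, and eventually $r>g'/g$. As $x\to-\infty$, we have $g\asymp\Phi$, $g'\sim|x|g$ and $r\sim|x|$. Again $r'$ is bounded, and $g''-xg'\sim2x^2g$. By continuity and positivity, $r\asymp1+|x|$ on $\mathbb R$, and (b) and (c) follow.

Finally, $\log(A+g)$ is convex if and only if $A+g\ge g'/r$. For large $x$ this holds because $r>g'/g$. On the remaining half-line $g'/r$ is bounded, so a large $A$ suffices. $\square$

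### B Proof of Theorem 2

All constants in this section are absolute. We use two known inequalities.

- **Ehrhard (1983).** If $f$ is convex, then $t\mapsto\Phi^{-1}[\Pr\{f(Z)\le t\}]$ is concave. Paouris and Valettas (2018) use this consequence of Ehrhard's inequality to bound lower tails, as we do below.
- **Carbery and Wright (2001).** If $V\ne0$ is a centered polynomial of degree at most two in a Gaussian vector, then $\Pr(V\in I)\le C(|I|/\|V\|_2)^{1/2}$ for every interval $I$. In particular, $\|V\|_1\ge c\|V\|_2$.

Let $(X_s)_{s\ge0}$ be the diffusion with generator $\mathcal L$. Under $\Pr$ it is stationary with law $\mathcal N(0,\Sigma)$, and under $\Pr_x$ it starts at $x$.

By (4), $T(X_s)$ drifts upward, so it reaches a higher level quickly. The next lemma shows that it then tends to stay there for a while. Stationarity will force the higher level to carry substantial probability.

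**Lemma 2.** *There are $a_0,p_0>0$ with the following property. Let $L\ge1$, $\|x\|_\infty\le L$ and $0<s\le a_0/L^2$. Put $Y=T(X_s)$, and let $v^2$ be its variance under $\Pr_x$. Then $0<v<\infty$, and:*

*(a) $E_xY\ge e^{c_0s}T(x)$;*

*(b) $\Pr_x\{Y\ge T(x)\}\ge p_0$;*

*(c) $\Pr_x(Y\in I)\le C(|I|/v)^{1/2}+C(sL^2)^{1/5}$ for every interval $I$.*

*Proof.* Write $X_s=m+\theta\Gamma G$. Here $m=e^{-s}x$, $\theta^2=1-e^{-2s}\le2s$, $\Gamma\Gamma^\top=\Sigma$, and $G$ is standard Gaussian. For small $a_0$, Lemma 1 shows that $g$ and its first three derivatives are square integrable at each $X_{s,i}$. Then $\frac{d}{ds}E_xT(X_s)=E_x\mathcal LT(X_s)$, and (4) gives (a).

By Lemma 1(b), $|\log g''(m_i+y)-\log g''(m_i)|\le C(L|y|+y^2)$. For small $a_0$ it follows that
$$
\|g'''(X_{s,i})\|_2\le CL\,g''(m_i)\le CL\,E_xg''(X_{s,i}).\tag{5}
$$
Let $Y=\sum_{j\ge0}Y_j$ be the Hermite expansion in $G$, and put $V=Y_1+Y_2$ and $R=\sum_{j\ge3}Y_j$. In Hilbert–Schmidt norms,
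$$
EY_2^2=\tfrac12\|E\nabla_G^2Y\|^2=\frac{\theta^4}2\sum_{i,j}w_iw_j\Sigma_{ij}^2\,E_xg''(X_{s,i})\,E_xg''(X_{s,j})>0,
$$
$$
ER^2\le\tfrac16E\|\nabla_G^3Y\|^2=\frac{\theta^6}6\sum_{i,j}w_iw_j\Sigma_{ij}^3\,E_x\{g'''(X_{s,i})g'''(X_{s,j})\}.
$$
Every term of the first sum is nonnegative, and $|\Sigma_{ij}|^3\le\Sigma_{ij}^2$. A termwise comparison using (5) therefore gives $ER^2\le CsL^2v^2$.

For small $a_0$ we obtain $\|V\|_2\ge v/2$ and $E_x|Y-E_xY|\ge\|V\|_1-\|R\|_2\ge cv$. Thus
$$
cv/2\le E_x(Y-E_xY)_+\le v\,{\Pr}_x(Y\ge E_xY)^{1/2},
$$
which with (a) proves (b). Next, splitting on $|R|\le\eta v$ gives
$$
{\Pr}_x(Y\in I)\le C(|I|/v+\eta)^{1/2}+CsL^2/\eta^2.
$$
The choice $\eta=(sL^2)^{2/5}$ proves (c). $\square$

**Lemma 3.** *We have $t_{3/4}\ge1/8$, and $t_\alpha\ge t_{3/4}\{1+c/(\alpha\ell)\}$ for $0<\alpha\le1/2$.*

*Proof.* The event $\{T(Z)\le t_{3/4}\}$ has probability $1/4$, so a uniform variable has integral at least $1/32$ over it. Since $T(Z)\ge\sum_iw_i\Phi(Z_i)$, we get $t_{3/4}/4\ge1/32$.

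Let $L=K\sqrt\ell$ and $\tau'=\inf\{s:\|X_s\|_\infty>L\}$. Each coordinate of $X_s$ is a standard stationary Ornstein–Uhlenbeck process. For a large constant $K$,
$$
Ee^{-c_0\tau'}\le\sum_{j\ge0}e^{-c_0j}\Pr\Big(\sup_{j\le s\le j+1}\|X_s\|_\infty>L\Big)\le Cde^{-cL^2}\le\alpha/10.\tag{6}
$$
In particular, $\Pr(\|Z\|_\infty>L)\le1/20$.

*Step 1: small $\alpha$.* Let $\delta=\log(t_\alpha/t_{3/4})$ and $\tau=\inf\{s:T(X_s)\ge t_\alpha\}$. If $T(x)<t_\alpha$, then (4) shows that $e^{-c_0(s\wedge\tau)}T(X_{s\wedge\tau})$ is a bounded submartingale under $\Pr_x$. Letting $s\to\infty$ gives $E_xe^{-c_0\tau}\ge T(x)/t_\alpha$. If $T(x)\ge t_\alpha$, then $\tau=0$.

Fix $p\in[1,\ell]$ and put $\mu=c_0p$. Jensen's inequality gives $Ee^{-\mu\tau}\ge\frac34e^{-p\delta}$. By stationarity, the strong Markov property at $\tau$, Lemma 2(b) and (6),
$$
\begin{aligned}
\alpha&=E\int_0^\infty\mu e^{-\mu s}\,1\{T(X_s)\ge t_\alpha\}\,ds\\
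&\ge p_0\big(1-e^{-\mu a_0/L^2}\big)\,E(e^{-\mu\tau};\tau<\tau')\ \ge\ \frac{cp}{\ell}\Big(\frac34e^{-p\delta}-\alpha\Big).
\end{aligned}
$$
Hence
$$
pe^{-p\delta}\le C_1\alpha\ell\qquad(1\le p\le\ell).
$$
Suppose that $\alpha<\alpha_0:=1/(eC_1)$. The choice $p=\ell$ shows that $\delta>1/\ell$. We may then take $p=\max(1,1/\delta)$, which gives $e^\delta-1\ge c/(\alpha\ell)$.

*Step 2: $\alpha\ge\alpha_0$.* Let $t=t_{3/4}$ and $I=[t,t_{1/2}]$, and write $|I|=\eta t/L^2$. It suffices to show that $\eta\ge c$. Fix $s=a_1/L^2$, with $a_1\le a_0$ so small that the last term in Lemma 2(c) is at most $1/20$. We may assume that $\eta\le c_0a_1/4$.

The concave function $\Phi^{-1}[\Pr\{T(Z)\le\cdot\}]$ increases by $\Phi^{-1}(3/4)$ across $I$. Therefore
$$
\Pr\{T(Z)\le te^{-c_0s/2}\}\le\Phi(-c/\eta).
$$
Now let $\|x\|_\infty\le L$ and $T(x)>te^{-c_0s/2}$. By Lemma 2(a), $E_xY$ lies at distance at least $ct/L^2$ from $I$. Write $v=v_1t/L^2$. Chebyshev's inequality and Lemma 2(c) give
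$$
{\Pr}_x(Y\in I)\le C\min\{v_1^2,(\eta/v_1)^{1/2}\}+\tfrac1{20}\le C\eta^{2/5}+\tfrac1{20}.
$$
Averaging over $X_0$, we obtain
$$
\tfrac14=\Pr\{T(X_s)\in I\}\le\tfrac1{10}+\Phi(-c/\eta)+C\eta^{2/5}.
$$
This forces $\eta\ge c$. $\square$

*Proof of Theorem 2.* Lemma 3 gives
$$
u_\alpha-u_{3/4}\ge\log\{1+c/(\alpha\ell)\}\ge c\log(e/\alpha)/\Lambda.\tag{7}
$$
The function $A+T=\sum_iw_i\{A+g(x_i)\}$ is a sum of log-convex functions, so $U$ is convex. Thus $y(u)=\Phi^{-1}[\Pr\{U(Z)\le u\}]$ is concave. Let $z=y(u_\alpha)\ge0$, and let $k$ be the slope of its chord over $[u_{3/4},u_\alpha]$. By (7),
$$
\lambda(z)k\le C(1+z)^2/(u_\alpha-u_{3/4})\le C\Lambda.
$$
By concavity and monotonicity, $|y(u_\alpha+\delta)-z|\le k|\delta|$ whenever $u_\alpha+\delta\ge u_{3/4}$.

If $\delta\ge0$, the probability in the theorem lies between $\alpha-\phi(z)k\delta\ge\alpha(1-C\Lambda\delta)$ and $\alpha$. If $\delta<0$, it is at least $\alpha$. When also $u_\alpha+\delta\ge u_{3/4}$, log-concavity of $\bar\Phi$ bounds it above by $\alpha e^{\lambda(z)k|\delta|}$. When $u_\alpha+\delta<u_{3/4}$, (7) gives $1\le\alpha e^{C\Lambda|\delta|}$. $\square$

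### C Proof of Theorem 1

We use Slepian–Stein interpolation, as in Chernozhukov et al. (2013), with a logistic cutoff; logistic smoothing is also used by Chernozhukov et al. (2026). At a fixed level, a direct bound on third derivatives would require $\ell^9=o(n)$. The sharp exponent comes from the gradient estimate in Step 3 below.

Assume that $\Delta\le c$, and put
$$
\varepsilon=\Delta^{1/4},\qquad\sigma=\varepsilon/\Lambda,\qquad b=\ell^{3/2}/\sqrt n,\qquad L=K\sqrt\ell.
$$
The definitions imply
$$
b/\sigma\le\varepsilon^3,\qquad c\varepsilon/\ell\le\sigma\le\varepsilon,\qquad\sigma^{-2}\le n,\qquad e^{-\ell}\le\alpha/n\le\alpha\varepsilon.\tag{8}
$$
Take $Z$ independent of $S$, and let $W_s=\sqrt s\,S+\sqrt{1-s}\,Z$. For $K=K(B)$ large, Bernstein's inequality gives
$$
\Pr(\|W_s\|_\infty>L/2)\le e^{-2\ell}\qquad(0\le s\le1).\tag{9}
$$

Besides sub-exponential tails, we use only the following property of the summands:
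$$
E|a\cdot\xi_k|^3\le C\kappa\|a\|_1E(a\cdot\xi_k)^2+C\ell^{-2}\|a\|_1^3\qquad(a\in\mathbb R^d).\tag{10}
$$
This is immediate under (M2). Under (M1), Jensen's inequality gives $E\exp\{|a\cdot\xi_k|/(B\|a\|_1)\}\le2$. Splitting at $|a\cdot\xi_k|=C\|a\|_1\log(e\ell)$ then proves (10).

Choose a smooth $\chi:\mathbb R\to[-2L,2L]$ that is the identity on $[-L,L]$, has $\chi'=0$ outside $[-3L,3L]$, and has its first three derivatives bounded by $C$. Define
$$
\widetilde T(x)=\sum_iw_i\,g\{\chi(x_i)\},\qquad F_D=\log(D+\widetilde T)\quad(D\ge A).
$$
Below, $F$ denotes either $F_D(x)$ or $F_D(x)-F_{D'}(-x)$, with $D,D'\ge A$. No constant depends on $D$ or $D'$.

For $F_D$, let $\pi_i(x)=w_i[A+g\{\chi(x_i)\}]/\{D+\widetilde T(x)\}$. For the difference, add the two corresponding weights. In both cases $\sum_i\pi_i\le2$. Put $\|v\|_x=\{\sum_i\pi_i(x)|v_i|^3\}^{1/3}$. Lemma 1(b) and Hölder's inequality give, for $p=1,2,3$,
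$$
|\nabla^pF(x)(v_1,\dots,v_p)|\le CL^p\prod_{j=1}^p\|v_j\|_x,\qquad\pi_i(x+y)\le e^{CL\|y\|_\infty}\pi_i(x).\tag{11}
$$
In particular, $\|\nabla F\|_1\le CL$.

Let $\psi(y)=1/(1+e^{-y})$, so that $\max(|\psi''|,|\psi'''|)\le\psi'\le\psi$. For $u\in\mathbb R$ define
$$
\Psi=\Psi_u=\psi\Big(\frac{F-u}\sigma\Big),\qquad\omega=\psi'\Big(\frac{F-u}\sigma\Big),\qquad Q_k(x)=E\{\nabla F(x)\cdot\xi_k\}^2,
$$
and put $Q=n^{-1}\sum_kQ_k=\nabla F^\top\Sigma\nabla F$.

**Lemma 4.** *For every $u\in\mathbb R$,*
$$
|E\Psi(S)-E\Psi(Z)|\le C\varepsilon\{\alpha+E\Psi(Z)\}.\tag{12}
$$
*Moreover, with $S^k=S-\xi_k/\sqrt n$,*
$$
E\omega(S^k)\le CE\Psi(S),\qquad\frac1n\sum_kE(\omega Q_k)(S^k)\le C\sigma.\tag{13}
$$

*Proof.* Let $H=H(s)=E\Psi(W_s)$ and $J=J(s)=\sigma^{-1}E(\omega Q)(W_s)$. Both are finite.

*Step 1: a Stein bound.* Let $f$ have bounded derivatives of orders one to three. Put $a=\sqrt{s/n}$ and $W^k=W_s-a\xi_k$, and let $\xi_k'$ be an independent copy of $\xi_k$. Gaussian integration by parts gives
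$$
2s\frac d{ds}Ef(W_s)=-E\mathcal Lf(W_s)=\sum_kE\{a\,\xi_k\cdot\nabla f(W_s)-a^2\nabla^2f(W_s)(\xi_k',\xi_k')\}.
$$
Expand the $k$th term about $W^k$. The terms of orders $a$ and $a^2$ have total expectation zero. Hence
$$
|E\mathcal Lf(W_s)|\le2s\,\mathcal R(f),\qquad\Big|\frac d{ds}Ef(W_s)\Big|\le\mathcal R(f),\tag{14}
$$
where
$$
\mathcal R(f)=n^{-3/2}\sum_kE\sup|\nabla^3f(x')(v_1,v_2,v_3)|.
$$
The supremum is over $x'$ in the segment $[W^k,W_s]$ and over $v_j\in\{\xi_k,\xi_k'\}$.

*Step 2: the remainders.* We bound $\mathcal R$ for $F$, for $\Psi$, and for $f_1=\sigma\log\{1+e^{(F-u)/\sigma}\}$.

Let $\mathcal E_k=\{\|\xi_k\|_\infty\le K_1\ell\}$. For $K_1=K_1(B)$ large,
$$
E\{(\|\xi_k\|_\infty+\|\xi_k'\|_\infty)^3;\mathcal E_k^c\}\le Ce^{-2\ell}.
$$
By (8) and (11), the events $\mathcal E_k^c$ contribute at most $Cb$ to $\mathcal R(F)$ and $\mathcal R(f_1)$, and at most $Cb\alpha/\sigma$ to $\mathcal R(\Psi)$.

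Condition on $W^k=x$, and set
$$
N=\|\xi_k\|_x+\|\xi_k'\|_x,\qquad Y=|\nabla F(x)\cdot\xi_k|+|\nabla F(x)\cdot\xi_k'|,\qquad Y_1=Y+\sigma N^2/L.
$$
On $\mathcal E_k$ we have $L\|x'-x\|_\infty\le Cb\le C\sigma$. Thus $\pi_i(x')\le C\pi_i(x)$ and $\omega(x')\asymp\omega(x)$. Since $L^2/\sqrt n\le C\sigma/L$, we also have $|\nabla F(x')\cdot v_j|\le CY_1$. Put $\Theta=\sigma^{-2}Y_1^3+\sigma^{-1}L^2N^2Y_1$. On $\mathcal E_k$, the chain rule bounds the three third derivatives by
$$
|\nabla^3F|\le CL^3N^3,\qquad|\nabla^3\Psi|\le\frac{C\omega(x)}\sigma(\Theta+L^3N^3),\qquad|\nabla^3f_1|\le C\{\omega(x)\Theta+L^3N^3\}.
$$

Conditionally, $EN^6\le C$ and $EY^2\le4Q_k(x)$. By (10), $EY^3\le C\kappa LQ_k(x)+CL^3\ell^{-2}$. We also have $\sigma^{-1}L^2Q_k^{1/2}\le\sigma^{-2}LQ_k+L^3$ and $Y\le CLN$. Therefore
$$
E(\Theta\mid W^k=x)\le CL^3\min\Big\{\frac{\kappa Q_k(x)}{\sigma^2\ell}+\varepsilon^{-2},\ \sigma^{-2}\Big\}.
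$$

We now return from $W^k$ to $W_s$. Given $W^k=x$, the event $\mathcal E_k\cap\{\|\xi_k\|_x\le C\}$ has probability at least $1/2$. On this event, $\omega(x)\le C\omega(W_s)$, and (11) gives $Q_k(x)^{1/2}\le Q_k(W_s)^{1/2}+C\sigma/L$. It follows that
$$
E\omega(W^k)\le CH,\qquad\frac1n\sum_kE(\omega Q_k)(W^k)\le C(\sigma J+\sigma^2H/\ell).\tag{15}
$$
Collecting these bounds, and using (8) and $\kappa\le\ell$, we find
$$
\mathcal R(F)\le Cb,\qquad\mathcal R(f_1)\le C+C\varepsilon^3J,\tag{16}
$$
$$
\mathcal R(\Psi)\le\frac{Cb}\sigma\Big[\alpha+\min\Big\{\frac{\kappa J}{\sigma\ell}+\frac H{\varepsilon^2},\ \frac H{\sigma^2}\Big\}\Big].\tag{17}
$$

*Step 3: the estimate $J\le C$.* First take $F=F_D$. Then
$$
\mathcal LF=\frac{\mathcal L\widetilde T}{D+\widetilde T}-Q.
$$
By (4), the first term is bounded by $C$ when $\|x\|_\infty\le L$, and it is bounded by $CL^2$ everywhere. By (9), its absolute value has expectation at most $C$ at $W_s$. Since $|E\mathcal LF(W_s)|\le Cb$ and $Q\ge0$, we get $EQ(W_s)\le C$. Hence
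$$
E|\mathcal LF(W_s)|\le C.
$$
Applying this also to the summands $-\xi_k$ extends the bound to $F=F_D(x)-F_{D'}(-x)$.

Now $\mathcal Lf_1=\Psi\,\mathcal LF+\sigma^{-1}\omega Q$. By (14) and (16),
$$
J\le E|\mathcal LF(W_s)|+2\mathcal R(f_1)\le C+C\varepsilon^3J.
$$
For small $\varepsilon$ this gives $J\le C$. Taking $s=1$ in (15) proves (13).

*Step 4: conclusion.* If $\alpha\ell\ge1$, then $\sigma^{-1}\le2\gamma\alpha\ell/\varepsilon$. The first entry of the minimum in (17) gives
$$
|H'|\le\frac{Cb\gamma\alpha\ell}\varepsilon\Big(\frac{\kappa\gamma\alpha}\varepsilon+\frac H{\varepsilon^2}\Big).
$$
If $\alpha\ell<1$, then $\sigma^{-1}\le2\gamma/\varepsilon$, and the second entry gives $|H'|\le Cb\gamma^3\varepsilon^{-3}(\alpha+H)$. In both cases
$$
|H'|\le C\Delta\varepsilon^{-3}(\alpha+H)=C\varepsilon(\alpha+H).
$$
Gronwall's inequality proves (12). $\square$

*Proof of Theorem 1.* Take $F=F_A$, which equals $U$ on $\{\|x\|_\infty\le L\}$. Let $\zeta$ be an independent variable with distribution function $\psi$. For $|u-u_\alpha|\le\sigma$, (9) and Theorem 2 give
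$$
E\Psi_u(Z)=\Pr\{U(Z)>u+\sigma\zeta\}+O(\alpha\varepsilon)=\alpha\{1+O(\varepsilon)\},
$$
because $Ee^{C\varepsilon(1+|\zeta|)}=1+O(\varepsilon)$. By Lemma 4,
$$
E\Psi_u(S)=\alpha\{1+O(\varepsilon)\}\qquad(|u-u_\alpha|\le\sigma).\tag{18}
$$
Next, $|1\{y>0\}-\psi(y)|\le2\psi'(y)\le C\{\psi(y+1)-\psi(y-1)\}$. Therefore
$$
\big|1\{F>u_\alpha\}-\Psi_{u_\alpha}\big|\le C(\Psi_{u_\alpha-\sigma}-\Psi_{u_\alpha+\sigma}).\tag{19}
$$
Take expectations at $S$, and use (18) and (9). $\square$

### D Proof of Theorem 3

Unconditionally, the vectors $e_k\xi_k$ are independent and centered, and they have the same covariances as the $\xi_k$. They are sub-exponential and satisfy (10) with $\kappa=1$. Hence Lemma 4 and (18) apply to $S^*$.

Take $F=F_A$, fix $u$ with $|u-u_\alpha|\le\sigma$, and put $H^*=E^*\Psi_u(S^*)$. Then $EH^*=\alpha\{1+O(\varepsilon)\}$. We claim that
$$
\Pr(|H^*-EH^*|>C\varepsilon\alpha)\le C\varepsilon\alpha.\tag{20}
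$$

Let $S^{*k}=S^*-e_k\xi_k/\sqrt n$ and $H_k^*=E^*\Psi(S^{*k})$. The latter does not depend on $\xi_k$. Put $Y_k=\nabla F(S^{*k})\cdot\xi_k$, so that $Y_k^2\le C\ell$. Along the segment from $S^{*k}$ to $S^*$, the function $\omega$ changes by a factor of at most $e^{C|e_k|}$, and $\nabla F\cdot\xi_k$ changes by at most $C\sigma|e_k|$. Expand to second order in $e_k$. The linear term has conditional mean zero, so
$$
|H^*-H_k^*|\le\frac CnE^*\Big\{\omega(S^{*k})\Big(\frac{Y_k^2}{\sigma^2}+\frac\ell\sigma\Big)\Big\}\le\frac{C\ell}{n\sigma^2}H_k^*.\tag{21}
$$
We combine (21) with the bounded differences and Efron–Stein inequalities (Boucheron et al., 2013).

*Case $\alpha\ell<1$.* The factor $C\ell/(n\sigma^2)$ is at most $1/2$ by (8). So $\log H^*$ has bounded differences of that order, and it is sub-Gaussian with variance proxy
$$
\nu\le\frac{C\ell^2}{n\sigma^4}\le\frac{Cb^2\gamma^4}{\varepsilon^4\ell}\le\frac{C\varepsilon^4}\ell.
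$$
Thus $0\le\log EH^*-E\log H^*\le\nu/2$. Also, $\log H^*$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-c\ell/\varepsilon^2}\le2\alpha\varepsilon$. This proves (20).

*Case $\alpha\ell\ge1$.* Since $\omega\le\Psi$, the Cauchy–Schwarz inequality gives
$$
[E^*\{\omega(S^{*k})Y_k^2\}]^2\le C\ell H_k^*\,E^*\{\omega(S^{*k})Y_k^2\}.
$$
Moreover, $E\{\omega(S^{*k})Y_k^2\}=E(\omega Q_k)(S^{*k})$. By the Efron–Stein inequality, (21) and (13),
$$
\operatorname{Var}\sqrt{H^*}\le\sum_kE\frac{(H^*-H_k^*)^2}{H_k^*}\le\frac Cn\Big(\frac\ell{\sigma^3}+\frac{\ell^2\alpha}{\sigma^2}\Big)\le\frac{C\gamma^3\alpha^3\ell^4}{\varepsilon^3n}\le C\varepsilon^5\alpha^2.
$$
The last step uses $\gamma^3\alpha^2\ell^5/n\le\Delta^2=\varepsilon^8$ and $1/\ell\le\alpha$. By Chebyshev's inequality, $|\sqrt{H^*}-E\sqrt{H^*}|\le\varepsilon\sqrt\alpha$ outside an event of probability $C\varepsilon^3\alpha$. Since $(E\sqrt{H^*})^2=EH^*-\operatorname{Var}\sqrt{H^*}$, (20) follows. This case used only $EH^*\le C\alpha$, and it applies to both forms of $F$.

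Given the data, each $S_i^*$ is Gaussian with variance at most $B^2$. Thus $\Pr^*(\|S^*\|_\infty>L)\le e^{-2\ell}$ for large $K$. Apply (20) at $u_\alpha$ and $u_\alpha\pm\sigma$, and use (19). With probability $1-O(\alpha\varepsilon)$,
$$
{\Pr}^*\{T(S^*)>t_\alpha\}=\alpha\{1+O(\varepsilon)\}.
$$
Use this at the levels $\alpha_\pm=\alpha(1\pm C'\varepsilon)$, with $C'$ a large constant. For small $\Delta$ these levels lie in $[\alpha/2,2\alpha]$, where $\Delta$ changes by at most a constant factor. We obtain $t_{\alpha_+}\le t_\alpha^*\le t_{\alpha_-}$ with probability $1-O(\alpha\varepsilon)$. Theorem 1 at the levels $\alpha_\pm$ completes the proof. $\square$

### E Proof of Theorem 4

Use the notation of Appendix C at level $1/2$. Then $\Delta\asymp\kappa\ell^{5/2}/\sqrt n$ and $\sigma\asymp\varepsilon/\ell$. Let $T$ be the half-Cauchy statistic, and put $t^\pm=\max(\pm t,0)$. Define
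$$
F(x)=F_{A+2t^-}(x)-F_{A+2t^+}(-x).
$$
Suppose that $\|x\|_\infty\le L$. By (2), $F(x)>0$ if and only if $T_C(x)>t$. One of $t^+,t^-$ is zero, so the smaller of the two arguments of the logarithms is at most $A+T(x)+T(-x)$. Hence, for $0<\eta\le1$,
$$
F(x)>-\eta\quad\Longrightarrow\quad T_C(x)>t-\eta\{A+T(x)+T(-x)\}.\tag{22}
$$

(a) Let $y=\varepsilon^{-1/3}$. By Lemma 4,
$$
\Pr\{F(S)>0\}\le E\Psi_{-y\sigma}(S)+e^{-y}\le\Pr\{F(Z)>-2y\sigma\}+2e^{-y}+C\varepsilon.
$$
Also $E\{T(\pm Z);\|Z\|_\infty\le L\}\le\int_{-L}^L\lambda\le C\ell$. By Markov's inequality and (9), $T(Z)+T(-Z)\le y\ell$ outside an event of probability $C/y$. Since $y^2\sigma\ell\le C\varepsilon^{1/3}$, (22) gives the upper bound in (3). Applying that bound to $-S$ and enlarging $C$ gives the lower bound.

(b) Since $\ell\ge2$, the second case of Appendix D applies at level $1/2$. With Lemma 4, it shows for each $u$ that $E^*\Psi_u(S^*)=E\Psi_u(Z)+O(\varepsilon)$ with probability $1-O(\varepsilon)$. Repeating the proof of (a), we find that for each deterministic $t$, (3) holds for $\Pr^*\{T_C(S^*)>t\}$ with probability $1-O(\varepsilon)$.

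Now let $\alpha$ be the level in the statement. Let $t_1$ and $t_2$ be upper quantiles of $T_C(Z)$ at levels $\alpha+2\delta_n$ and $\alpha-2\delta_n$. With probability tending to one,
$$
t_1-2\delta_n\le t^*_{C,\alpha}\le t_2+\delta_n.
$$
Since $\delta_n\to0$, both inequalities now follow from (3). $\square$

### F Proofs of Theorem 5 and Corollary 2

In this section, constants may depend on the law of $\xi_{11}$ and on the implied constants in the hypotheses.

Cramér's theorem (Petrov, 1975, Chapter VIII) gives, uniformly for $0\le x\le Mn^{1/6}$ with $M$ fixed,
$$
\frac{\Pr(\pm S_1>x)}{\bar\Phi(x)}=\exp\Big\{\pm\frac{\beta x^3}{6\sqrt n}+O\Big(\frac{1+x}{\sqrt n}\Big)\Big\}.\tag{23}
$$
For $x\ge0$ we have $\lambda(x)=x+O\{1/(1+x)\}$ and $\lambda(x)\asymp1+x$. So (23) implies
$$
\Pr(S_1>x)=\bar\Phi\Big\{x-\frac{\beta x^2}{6\sqrt n}+O(n^{-1/2})\Big\}\qquad(|x|\le Mn^{1/6}).
$$
Couple $S_i=q_n(Z_i)$ through the nondecreasing quantile transformation. Inverting the last display gives
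$$
q_n(x)=x+\frac{\beta x^2}{6\sqrt n}+O(n^{-1/2})\qquad(|x|\le Mn^{1/6}).\tag{24}
$$
We also use that $g\sim c_h/\bar\Phi$ and $g'\phi\sim c_hx^2$ as $x\to\infty$, and that
$$
E[\{A+g(Z_1)\}^2;Z_1\le z]\le C/\bar\Phi(z).\tag{25}
$$

*Proof of Theorem 5(a).* Define $z$ by $d\bar\Phi(z)=1/K_n$. Let $K_n\to\infty$ so slowly that $z^2\sim2\log d$ and $K_nz^6/n\to0$. With probability tending to one, all $|Z_i|\le z$. By (24) and Lemma 1(b), uniformly for $|x|\le z$,
$$
D(x):=g\{q_n(x)\}-g(x)=\{1+o(1)\}\,g'(x)\,\frac{\beta x^2/6+O(1)}{\sqrt n}.
$$
Consequently,
$$
E\{D(Z_1);|Z_1|\le z\}=\{c_h+o(1)\}\frac{\beta z^5}{30\sqrt n}.
$$
By (25), the variance of $d^{-1}\sum_iD(Z_i)1\{|Z_i|\le z\}$ is at most $CK_nz^6/n\to0$. This proves the expansion for $T$. Under the same coupling it holds for $(-S,-Z)$ with $-\beta$ in place of $\beta$. Then (2) gives the expansion for $T_C$. $\square$

*Proof of Theorem 5(b).* The assumption on $\Delta_0$ implies that $\ell\ge cn^{1/5}$, so $\log(d/\alpha)\sim\ell$. The quantity $b=\ell^{3/2}/\sqrt n$ is bounded. Define $z$ by $d\bar\Phi(z)=\alpha^{2/3}$, so that $z^2\asymp\ell$.

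Let $V_i$ be either $g(Z_i)$ or $g(S_i)$. Write $m=E(V_1;Z_1\le z)$, with values $m_Z$ and $m_S$ in the two cases. By (24), Lemma 1(b) and monotonicity, $V_i\le C\{A+g(Z_i)\}\le Cd\alpha^{-2/3}$ on $\{Z_i\le z\}$.

By (25), the average $d^{-1}\sum_iV_i1\{Z_i\le z\}$ has variance $O(\alpha^{-2/3})$. It is therefore within $\alpha^{-9/10}$ of $m$ outside an event of probability $o(\alpha)$. Two or more of the $Z_i$ exceed $z$ with probability at most $\alpha^{4/3}$. Thus, for each fixed $a>0$,
$$
\Pr\Big(\frac1d\sum_iV_i>m+\frac a\alpha\Big)=d\Pr\Big[V_1>\{a+o(1)\}\frac d\alpha\Big]+o(\alpha),
$$
in the sense of upper and lower bounds of this form. The threshold on the right corresponds to a normal quantile asymptotic to $\sqrt{2\ell}$. By (23),
$$
\Pr\{T(Z)>m_Z+a/\alpha\}\sim\frac{c_h\alpha}a,\qquad\Pr\{T(S)>m_S+a/\alpha\}\sim\frac{c_h\alpha}a\,e^{\sqrt2\beta b/3}.\tag{26}
$$

The first relation gives $t_\alpha=m_Z+\{c_h+o(1)\}/\alpha$. Convexity of $g$ and (24) give $m_S-m_Z\ge c\ell b-o(1)$. Hence
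$$
t_\alpha\le m_S+\{c_h-c\alpha\ell b+o(1)\}/\alpha.
$$
Since $\Delta_0=b+\alpha\ell b$, every subsequence has a further subsequence on which $b$ or $\alpha\ell b$ is bounded away from zero. In either case, the second relation in (26) gives $\liminf\Pr\{T(S)>t_\alpha\}/\alpha>1$ along it. $\square$

*Proof of Corollary 2.* Sufficiency is Theorem 1. For necessity, suppose that $\Delta_0\ge\theta>0$ along a subsequence.

As a function of the dimension, $\Delta_0$ is increasing, and the ratio of consecutive values tends to one uniformly. At any fixed dimension it tends to zero, because $\log(1/\alpha)=o(n^{1/3})$. We can therefore choose $d'\le d$ with $d'\to\infty$ and $\Delta_0(d')\to\theta$. Put equal weights on $d'$ independent standardized Bernoulli$(1/4)$ coordinates, which are bounded by $\sqrt3$, and zero weight on the rest. Pass to a subsequence on which $\alpha$ converges.

If $\alpha\to0$, Theorem 5(b) applies. Otherwise $\log d'\asymp n^{1/5}$, and the shift in Theorem 5(a) converges to a positive constant. After centering, $T(Z)$ converges to a totally skewed $1$-stable law, whose density is positive on $\mathbb R$. The limiting size therefore exceeds the limiting level. In both cases uniform accuracy fails. The table follows from the bounds on $\gamma$ in Section 2. $\square$

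## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

Chernozhukov, V. and Chetverikov, D. (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 281–301.

Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? *J. Amer. Statist. Assoc.* 102, 1282–1288.

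Fang, X. and Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. *Ann. Appl. Probab.* 31, 1660–1686.

Fang, Y., Chang, C., Park, Y. and Tseng, G. C. (2023). Heavy-tailed distribution for combining dependent $p$-values with asymptotic robustness. *Statist. Sinica* 33. arXiv:2103.12967.

Fisher, R. A. (1925). *Statistical Methods for Research Workers*. Oliver and Boyd.

Gui, L., Jiang, Y. and Wang, J. (2025). Aggregating dependent signals with heavy-tailed combination tests. *Biometrika* 112.

Liu, T., Meng, X.-L. and Pillai, N. S. (2025). A heavily right strategy for statistical inference with dependent studies in any dimension. Preprint.

Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. *J. Amer. Statist. Assoc.* 115, 393–402.

Long, M., Li, Z., Zhang, W. and Li, Q. (2023). The Cauchy combination test under arbitrary dependence structures. *Amer. Statist.* 77, 134–142.

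Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, 169–187.

Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.

Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.* 46, 1441–1454.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Vovk, V. and Wang, R. (2020). Combining $p$-values via averaging. *Biometrika* 107, 791–808.

Wilson, D. J. (2019). The harmonic mean $p$-value for combining dependent tests. *Proc. Natl. Acad. Sci. USA* 116, 1195–1200.

Yang, H. and Xue, L. (2026). Asymptotic theory for combining dependent $p$-values for global hypothesis testing. arXiv:2609.30744.
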